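# On PAC₂-learnability of definable classes in NATP theories

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takeuchi found a PAC₂-learnable class of infinite VC₂-dimension. We show that every class definable in a countably infinite NATP or NSOP₃ structure, whatever its VC₂-dimension, is contained in a countable PAC₂-learnable class. The expected error from $n$ samples is $O(n^{-\gamma})$ for some $\gamma>0$, and it is $O(1/n)$ if the structure is NTP₂. In each countable structure with the independence property, some definable class has to be enlarged, and some definable class admits no rate better than $1/n$. The result fails for NSOP₄.

## 1 Introduction and Preliminaries

A formula is NIP exactly when the class it defines has finite VC-dimension [1], and so exactly when this class is PAC-learnable [2]. In arity two, the role of VC-dimension is taken by the VC₂-dimension of [3]. This is the supremum of the $m$ such that the class shatters a box $A_0\times A_1$ with $|A_0|=|A_1|=m$.

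PAC₂-learning, in which a sample point reveals a whole row and a whole column, comes from [4] and [5]. It was asserted there that learnable classes have finite VC₂-dimension. Takeuchi [6] refuted this with a class of unions of concentric annuli in $\mathbb R^2$. He noted that there is a similar class on $\mathbb Q^2$, and proposed a modified definition for which the assertion holds. Chernikov and Towsner [7] treated the opposite implication, deriving learnability from finite VC₂-dimension by a packing lemma.

In this note we keep the original definition and ask how widespread Takeuchi's phenomenon is. We find that, once hypotheses outside the class are allowed, it occurs for all definable classes in a large family of theories, with no assumption on their dimension.

Throughout, $X_0$ and $X_1$ are countably infinite and $X=X_0\times X_1$. Subsets of $X$ are identified with functions $f:X\to\{0,1\}$. We call $f(a,\cdot)$ the row of $f$ at $a$, and $f(\cdot,b)$ the column at $b$.

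**Definition 1.** Let $\mathcal C\subset 2^X$.

1. For $\bar x\in X^n$, let $D(\bar x)$ be the union of the rows and columns through the points of $\bar x$. Let $\mathrm{Sample}(\mathcal C)$ be the set of all restrictions $f|D(\bar x)$ with $f\in\mathcal C$.
2. A *predictor* is a map $F:\mathrm{Sample}(\mathcal C)\to 2^X$. Its error is
$$e_n(F)=\sup_{f,\mu}\ \mathbb E_{\bar x\sim\mu^n}\ \mu\big(F(f|D(\bar x))\,\triangle\, f\big),$$
where $f\in\mathcal C$ and $\mu=\mu_0\times\mu_1$ is a product probability measure.
3. A *learning function* is a predictor with values in $\mathcal C$. The class is *PAC₂-learnable* if $e_n(F)\to0$ for some learning function $F$. It is *improperly PAC₂-learnable* if this holds for some predictor.

By Markov's inequality, PAC₂-learnability in this sense is equivalent to [6, Definition 3].

A class *definable* in a structure $M$ is a class $\{f_c:c\in M^{|z|}\}$ on $M^{|x|}\times M^{|y|}$, where $f_c$ is the set defined by $\varphi(x,y;c)$. The formula $\varphi$ may have parameters, which we add to the language.

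**Definition 2.** Let $T$ be a complete theory.

1. $T$ has *ATP* [8] if there are instances $\xi(z;w_\eta)$, $\eta\in2^{<\omega}$, of one formula such that those indexed by an antichain are consistent, and any two with distinct comparable indices are inconsistent.
2. $T$ has *TP₂* if there are instances $\xi(z;w_{ij})$, $i,j<\omega$, such that $\{\xi(z;w_{i,g(i)}):i<\omega\}$ is consistent for every $g$, and any two with the same $i$ and different $j$ are inconsistent.
3. $T$ has *SOP₃* [9] if some definable relation $R$ on tuples has no directed 3-cycle, and $R(d_i,d_j)$ holds for all $i<j<\omega$ for some sequence $(d_i)$.

The negations are written NATP, NTP₂ and NSOP₃. All NTP₂ theories (hence all NIP and all simple theories) and all NSOP₁ theories are NATP [8].

**Theorem 3.** Let $\mathcal C$ be a class definable in a countably infinite structure $M$.

1. If $\mathrm{Th}(M)$ is NATP or NSOP₃, then $\mathcal C$ is contained in a countable class that has a learning function $F$ with $e_n(F)=O(n^{-\gamma})$ for some $\gamma>0$. In particular, $\mathcal C$ is improperly PAC₂-learnable.
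2. If $\mathrm{Th}(M)$ is NTP₂, one can take $\gamma=1$.

The constants depend on $M$ and $\mathcal C$. The random 3-uniform hypergraph and countable pseudofinite fields are simple, and they have definable classes of infinite VC₂-dimension (see [10] for fields). By Theorem 3, *every* such class lies in a PAC₂-learnable class, which again has infinite VC₂-dimension. Each of them thus gives a counter example of the kind found in [6], with error $O(1/n)$.

The next theorem shows that the enlargement, the rate in (2), and the place of NSOP₃ in Shelah's hierarchy cannot be improved.

**Theorem 4.** Let $M$ be a countably infinite structure.

1. All classes definable in $M$ are PAC₂-learnable if and only if $\mathrm{Th}(M)$ is NIP.
2. If $\mathrm{Th}(M)$ is not NIP, then for some definable class every predictor has $e_n(F)\ge 1/(16n)$ for all $n\ge1$.
3. There is an $\omega$-categorical NSOP₄ structure with a definable class that is not improperly PAC₂-learnable.

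To prove Theorem 3(1), we show that a class which cannot be learned at a polynomial rate gives a formula realizing the intersection pattern of the subtrees of a tree. The main step is that this pattern forces ATP. A variant of that step, combined with recent results on list learning [11, 12], gives Theorem 3(2).

## 2 The learning function

We first reduce learning to a finite guessing game, following the leave-one-out method of [13].

**Definition 5.** A *grid* is a finite nonempty set $G=G_0\times G_1\subset X$.

1. The *view* of $f$ at a cell $(a,b)\in G$ consists of the rows of $f$ at $G_0\setminus\{a\}$ and its columns at $G_1\setminus\{b\}$.
2. A *rule* on $G$ guesses $f(a,b)$ from the cell and the view there.
3. $L_{\mathcal C}(n)$ is the least $L$ such that every grid with $|G_0|,|G_1|\le n$ has a rule making at most $L$ mistakes on each $f\in\mathcal C$.

The rules on $G$ form a compact space, and making at most $L$ mistakes on a given $f$ is a closed condition. So, to bound $L_{\mathcal C}(n)$, it suffices to treat finite subclasses of $\mathcal C$.

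**Proposition 6.** Every countable class $\mathcal C$ is contained in a countable class $\mathcal C'$ that has a learning function $F$ with
$$e_n(F)\le \frac{L_{\mathcal C}(n+1)}{(n+1)^2}+\frac3{n+1}.$$

*Proof.* Identify $X_0$ and $X_1$ with $\omega$. Take $\pi:\omega\to\omega$ with all fibres infinite, and put
$$\Gamma=\{(a,b):b=\pi(a)\text{ or }a=\pi(b)\}.$$
Every row and column has infinitely many points in $\Gamma$, while $|\Gamma\cap G|\le|G_0|+|G_1|$ for each grid $G$. Fix on each grid a rule with the least worst-case number of mistakes.

Let $\sigma\in\mathrm{Sample}(\mathcal C)$, with sampled rows $S_0$ and sampled columns $S_1$. We extend $\sigma$ to a function $g_\sigma$ on $X$. At a point $(a,b)\notin\mathrm{dom}\,\sigma\cup\Gamma$, use the guess of the rule on $(S_0\cup\{a\})\times(S_1\cup\{b\})$, for which $\sigma$ is the view. On $\Gamma\setminus\mathrm{dom}\,\sigma$, use fair coins, independent over all points and all $\sigma$.

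Call the rows of $g_\sigma$ outside $S_0$ and its columns outside $S_1$ the *marks* of $\sigma$. Each mark contains infinitely many coins, and both $\mathcal C$ and $\mathrm{Sample}(\mathcal C)$ are countable. So almost surely no mark of $\sigma$ equals the corresponding row or column of a member of $\mathcal C$, or of a $g_\tau$ with $\tau\ne\sigma$. Fix such an outcome, and let $\mathcal C'$ consist of $\mathcal C$ and all the $g_\sigma$.

If a sample from $\mathcal C'$ contains a mark of $\sigma$, then the target is $g_\sigma$, and $F$ returns it. A sample $\tau$ containing no mark belongs to $\mathrm{Sample}(\mathcal C)$, and $F$ returns $g_\tau$.

Suppose the target is $f\in\mathcal C$. Draw independently $a_0,\dots,a_n$ from $\mu_0$ and $b_0,\dots,b_n$ from $\mu_1$. For each $(i,j)$, the expected error equals the probability that $F$ errs at $(a_i,b_j)$ when given the other $n$ rows and $n$ columns. Such an error requires that $a_i$ and $b_j$ each occur only once. It also requires that $(a_i,b_j)$ lies in $\Gamma$ or is a mistake of the rule on $\{a_0,\dots,a_n\}\times\{b_0,\dots,b_n\}$. Averaging over $(i,j)$, the expected error is at most
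$$\frac{L_{\mathcal C}(n+1)+2(n+1)}{(n+1)^2}.$$

Now suppose the target is $g_\sigma$. Take $f\in\mathcal C$ extending $\sigma$, and put $p=\mu(S_0\times S_1)$. There is no error unless the whole sample lies in $S_0\times S_1$, which has probability $p^n$. In that case $F$ acts as it does on the target $f$, and $\mu(f\triangle g_\sigma)\le1-p$. So the previous bound grows by at most $p^n(1-p)\le1/(n+1)$. □

**Definition 7.** Fix $\bar a\in X_0^m$ and $\bar b\in X_1^m$, and let $e=(i,j)\in[m]^2$, where $[m]=\{1,\dots,m\}$.

1. Two functions are *$e$-equivalent* if they have the same rows at all $a_{i'}$ with $i'\ne i$, and the same columns at all $b_{j'}$ with $j'\ne j$.
2. An *$e$-switch* of $f$ is an $e$-equivalent function that differs from $f$ at $(a_i,b_j)$.
3. Put $\mathcal C^0=\mathcal C$. Let $\mathcal C^{t+1}$ be the set of $f\in\mathcal C$ that have an $e$-switch in $\mathcal C^t$ for every $e$.

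The sets $\mathcal C^t=\mathcal C^t(\bar a,\bar b)$ decrease with $t$. The next proof uses a variance decrement argument of the kind familiar from regularity lemmas.

**Proposition 8.** Let $m,r\ge1$, and suppose $\mathcal C^r(\bar a,\bar b)=\emptyset$ for all $\bar a\in X_0^m$ and $\bar b\in X_1^m$. Then $L_{\mathcal C}(n)=O(n^{2-1/K})$, where $K=m^2+r$.

*Proof.* All constants below depend only on $m$ and $r$. Fix a grid $G$, a finite $H\subset\mathcal C$, and a random $f\in H$ with an arbitrary distribution. Independently, draw a sequence of independent uniform points of $G$. Let $\mathcal F_s$ be generated by the first $s$ points and the rows and columns of $f$ through them. Put
$$P_s(a,b)=\Pr(f(a,b)=1\mid\mathcal F_s),\qquad V_s=P_s(1-P_s).$$
Let $v_s$ be the average of $\mathbb E V_s(a,b)$ over $G$. The sequence $v_s\le1/4$ is nonincreasing.

**Claim A.** There is a constant $\kappa>0$ with $v_s-v_{s+m}\ge\kappa v_s^{K+1}$.

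Assume $v_s>0$ and put $\lambda=v_s/2$. Let $\bar a,\bar b$ be the coordinates of the next $m$ points. Condition on $\mathcal F_s$ and $\bar a,\bar b$, and let $\rho$ be the conditional law of $f$. For $e=(i,j)$, put $P_e=P_s(a_i,b_j)$. Let $Q_e$ be the $\rho$-probability of the value $1$ at $(a_i,b_j)$, given the $e$-class of $f$. Put
$$\delta=\sum_e\mathbb E_\rho(Q_e-P_e)^2.$$
An $e$-class records $m-1$ further independent rows and columns. Hence
$$\mathbb E\delta=m^2(v_s-v_{s+m-1})\le m^2(v_s-v_{s+m}).\tag{1}$$

Let $\mathcal E$ be the event that $V_s(a_i,b_j)\ge\lambda$ for all $i,j$. The set of cells with $V_s\ge\lambda$ has expected density at least $v_s-\lambda=\lambda$. By two applications of Jensen's inequality, a set of density $\theta$ contains all $m^2$ cells $(a_i,b_j)$ with probability at least $\theta^{m^2}$. One more application gives $\Pr(\mathcal E)\ge\lambda^{m^2}$.

Assume $\mathcal E$, so that $\lambda\le P_e\le1-\lambda$. Call an $e$-class *balanced* if $\lambda/2\le Q_e\le1-\lambda/2$ on it. By Chebyshev's inequality, the unbalanced classes, for all $e$ together, have $\rho$-measure at most $4\delta/\lambda^2$.

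Put $\beta_t=\rho(H\setminus\mathcal C^t)$. A function outside $\mathcal C^{t+1}$ has, for some $e$, no $e$-switch in $\mathcal C^t$. If its $e$-class is balanced, then at least a fraction $\lambda/2$ of that class lies outside $\mathcal C^t$. For each $e$, such classes therefore have total measure at most $2\beta_t/\lambda$. Thus
$$\beta_{t+1}\le\frac{4\delta}{\lambda^2}+\frac{2m^2}{\lambda}\beta_t .$$
Since $\beta_0=0$ and $\beta_r=1$, we get $1\le4r\delta\lambda^{-2}(2m^2/\lambda)^{r-1}$. So on $\mathcal E$, the quantity $\delta$ is at least a positive constant times $\lambda^{r+1}$. Together with (1), this proves the claim. (End of Proof of Claim A)

While the terms are positive, Claim A gives $v_{s+m}^{-K}\ge v_s^{-K}+K\kappa$. Hence $v_s=O((s+1)^{-1/K})$.

Put $u=\min(|G_0|,|G_1|)$ and $s=\lfloor u/4\rfloor$. With probability at least $1/2$, the first $s$ points avoid the row and the column of a given cell $(a,b)$. This event is independent of $f$, and on it the revealed rows and columns are part of the view at $(a,b)$. So the expected conditional variance of $f(a,b)$ given the view is at most $2\,\mathbb EV_s(a,b)$.

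Since $\min(P,1-P)\le2P(1-P)$, the rule that guesses the more likely value makes on average at most $4|G|v_s$ mistakes. This is $O(n^{2-1/K})$ when $|G_0|,|G_1|\le n$.

The distribution of $f$ was arbitrary. By the minimax theorem, some random rule satisfies the same bound in expectation for every $f\in H$. Its majority vote, taken at each cell and view, makes at most twice as many mistakes. □

## 3 The subtree property

From now on we work in a monster model of $T=\mathrm{Th}(M)$. A *tree* is a family $(c_u)$ of tuples indexed by $\mathbb T=\omega^{<\omega}$. We write concatenation as juxtaposition, and put $\mathrm{cone}(t)=\{tu:u\in\mathbb T\}$. A tree is *strongly indiscernible* over $B$ if $\mathrm{tp}(c_{\bar u}/B)$ depends only on the quantifier-free type of $\bar u$ in the language $\{\trianglelefteq,\wedge,<_{\rm lex}\}$.

**Fact 9** ([14, 15]). For every tree $(c_u)$ and small set $B$, there is a tree $(c'_u)$ that is strongly indiscernible over $B$ and *based on* $(c_u)$ over $B$. This means that if a formula over $B$ holds of $c_{\bar v}$ for all $\bar v$ with the quantifier-free type of $\bar u$, then it holds of $c'_{\bar u}$.

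A node outside $\mathrm{cone}(t)$ stands in the same relations to all nodes of that cone. This gives the following observation.

$(*)$ If $(c_u)$ is strongly indiscernible over $B$, then $(c_{tu})_u$ is strongly indiscernible over $B\cup\{c_v:v\notin\mathrm{cone}(t)\}$.

A nonempty set of nodes is *convex* if it is connected in the graph joining each node to its children. The convex hull of a finite nonempty set $K$ is
$$\{u:\textstyle\bigwedge K\trianglelefteq u\trianglelefteq v\text{ for some }v\in K\}.$$
Two such sets are *separated* if their hulls are disjoint. Two hulls meet exactly when the least node of one lies in the other, so separation depends only on the quantifier-free type.

**Definition 10.** Fix a formula $\psi(z;w)$. Write $[w]$ for the set defined by $\psi(z;w)$, and $w\perp w'$ if $[w]\cap[w']=\emptyset$.

1. A definable set $W$ of parameters is *rich* for $(c_u)$ if the following holds for all finite nonempty $K_1,\dots,K_m\subset\mathbb T$. There are $w_1,\dots,w_m\in W$ such that $c_u\in[w_i]$ for $u\in K_i$, and $w_i\perp w_j$ whenever $K_i$ and $K_j$ are separated.
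2. $\psi$ has the *subtree property* if the set of all parameters is rich for some tree.

Richness passes to any tree based on $(c_u)$ over the parameters of $W$.

**Lemma 11.** Let $\mathcal C$ be definable in $M$. Suppose that for all $m,r$ there are $\bar a\in X_0^m$ and $\bar b\in X_1^m$ with $\mathcal C^r(\bar a,\bar b)\ne\emptyset$. Then some formula has the subtree property.

*Proof.* For $w=(x,y,z')$, let $\psi(z;w)$ say that $f_z$ and $f_{z'}$ have the same row at $x$ and the same column at $y$. By compactness, it is enough to treat a finite initial subtree $\mathbb T_0$, of height $h$, and the list $K_1,\dots,K_m$ of all its convex subsets.

For $u\in\mathbb T_0$, define a $0$–$1$ matrix by
$$A_u(i,j)=1\iff u\in K_i\text{ and }K_i\cap K_j=\emptyset .$$
As $u$ ranges over $K_i$, the $i$-th row of $A_u$ is constant and its $i$-th column is zero.

Take $\bar a,\bar b$ and $c_\emptyset$ with $f_{c_\emptyset}\in\mathcal C^{m^2h}(\bar a,\bar b)$. To pass from a node $u$ to a child $v$, perform one $e$-switch for each $e$ with $A_u(e)\ne A_v(e)$, and let $c_v$ define the result. Each switch lowers the superscript by one, so all of them are possible.

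An $(i,j)$-switch changes no other entry of the matrix $(f(a_i,b_j))_{i,j}$. Therefore
$$f_{c_u}(a_i,b_j)\equiv A_u(i,j)+\varepsilon_{ij}\pmod 2,$$
where $\varepsilon_{ij}$ does not depend on $u$.

Along an edge inside $K_i$, no switch has $i$ as either of its indices. So the whole row at $a_i$ and the whole column at $b_i$ of $f_{c_u}$ are the same for all $u\in K_i$. Put $w_i=(a_i,b_i,c_u)$ for any such $u$. Then $[w_i]$ contains $c_v$ for all $v\in K_i$.

Suppose $K_i\cap K_j=\emptyset$. Then $z\in[w_i]$ gives $f_z(a_i,b_j)\equiv1+\varepsilon_{ij}$, while $z\in[w_j]$ gives $f_z(a_i,b_j)\equiv\varepsilon_{ij}$. Hence $w_i\perp w_j$. □

The next lemma is the main tool. It is close in spirit to the antichain collapse lemmas of Ahn, Kim and Lee [16, Section 3].

Fix $N\ge1$ and a tree. Write $\bar c_s=(c_{s01},\dots,c_{s0N})$, and write $c_k$ for the tuple at the node $\langle k\rangle$. Given a formula $\alpha(x,z)$, call $\theta(x,z_1,\dots,z_N)$ *$\alpha$-good* if
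$$\{\alpha(x,c_s)\wedge\theta(x,\bar c_s):s\in A\}$$
is consistent for every finite antichain $A\subset\mathbb T$.

**Lemma 12.** Let $T$ be NATP, let $(c_u)$ be strongly indiscernible over $B$, and let $\alpha,\theta$ be formulas over $B$ with $\theta$ $\alpha$-good. Let $Z\subset[N]$, and suppose that no $z_k$ with $k\in Z$ occurs in $\theta$. Then
$$\theta(x,c_1,\dots,c_N)\wedge\bigwedge_{k\in Z}\alpha(x,c_k)$$
is consistent.

*Proof.* We show that $\theta\wedge\alpha(x,z_k)$ is again $\alpha$-good if $z_k$ does not occur in $\theta$. The lemma follows by iterating this, taking $A=\{\emptyset\}$, and using indiscernibility.

Suppose not. Among finite antichains $A$ and subsets $A'\subset A$ for which
$$\{\alpha(x,c_s)\wedge\theta(x,\bar c_s):s\in A\}\cup\{\alpha(x,c_{s0k}):s\in A'\}$$
is inconsistent, choose a pair with $|A'|$ least. Then $A'\ne\emptyset$. Pick $t\in A'$, and let $\chi(x)$ be the conjunction of the displayed formulas with $s\ne t$. Thus
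$$\chi(x)\wedge\alpha(x,c_t)\wedge\theta(x,\bar c_t)\wedge\alpha(x,c_{t0k})\quad\text{is inconsistent.}\tag{2}$$

Embed $2^{<\omega}$ into $\mathrm{cone}(t)$ by $s_\emptyset=t$ and $s_{\eta i}=s_\eta0ki$ for $i<2$. Put
$$\xi_\eta(x)=\chi(x)\wedge\alpha(x,c_{s_\eta})\wedge\theta(x,\bar c_{s_\eta}).$$

If $Y\subset2^{<\omega}$ is a finite antichain, then $(A\setminus\{t\})\cup\{s_\eta:\eta\in Y\}$ is an antichain. Applying minimality to it and its subset $A'\setminus\{t\}$, we see that $\{\xi_\eta:\eta\in Y\}$ is consistent.

Now let $\eta\vartriangleleft\nu$, so that $s_\nu$ extends $s_\eta0k$. In the tuple $(s_\eta,s_\eta01,\dots,s_\eta0N)$, replace $s_\eta0k$ by $s_\nu$. The result has the same quantifier-free type as $(t,t01,\dots,t0N)$. The nodes used by $\chi$ lie outside $\mathrm{cone}(t)$, and $z_k$ does not occur in $\theta$. So $(*)$ and (2) show that $\xi_\eta\wedge\xi_\nu$ is inconsistent.

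The $\xi_\eta$ are instances of one formula, so $T$ has ATP, a contradiction. □

**Proposition 13.** If some formula $\psi$ has the subtree property, then $T$ has both SOP₃ and ATP.

*Proof.* For SOP₃ only intervals are needed, and the connection is known (see [9] and [17]). We include the argument.

Along a path $u_0,\dots,u_n$ in $\mathbb T$, use richness to choose simultaneously parameters $w_i^-$ for $\{u_0,\dots,u_i\}$ and $w_i^+$ for $\{u_{i+1},\dots,u_n\}$, for all $i<n$. For triples $d=(c,w^-,w^+)$ and $d'=(c',w'^-,w'^+)$, let $R(d,d')$ say
$$c\in[w'^-],\qquad c'\in[w^+],\qquad w^-\perp w'^+ .$$
The triples $(c_{u_i},w_i^-,w_i^+)$ satisfy $R$ in increasing order. In a cycle $d\,R\,d'\,R\,d''\,R\,d$, we would have $c\in[w'^-]\cap[w''^+]$ and $w'^-\perp w''^+$, which is impossible. Compactness gives SOP₃.

For ATP, assume that $T$ is NATP. A *forest* is a partial order in which the predecessors of each element form a chain.

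**Claim B.** Let $(c_u)$ be strongly indiscernible over $B$, and let $W$ be $B$-definable and rich for it. Let $\Theta$ be a finite forest. Let $Z_v\subset[N]$, for $v\in\Theta$, satisfy $Z_v\cap Z_{v'}=\emptyset$ whenever $v<v'$. Then there are $w_v\in W$ such that $c_k\in[w_v]$ for $k\in Z_v$, and $w_v\perp w_{v'}$ for $v<v'$.

We use induction on $|\Theta|$, for all $B$, $W$ and trees at once. The empty forest is trivial, and different components can be treated separately. So assume that $\Theta$ has a least element $o$. Put
$$W_x=\{w\in W:w\perp x\},\qquad \alpha(x,z)=\psi(z;x).$$
Let $\theta(x,z_1,\dots,z_N)$ say that $x\in W$ and that there are $w_v\in W_x$, for $v\ne o$, with $z_k\in[w_v]$ for $k\in Z_v$ and $w_v\perp w_{v'}$ for $o<v<v'$. No $z_k$ with $k\in Z_o$ occurs in $\theta$. By Lemma 12 it suffices to show that $\theta$ is $\alpha$-good, since we can then take $w_o=x$.

Let $A$ be a finite nonempty antichain. It is separated from every finite nonempty subset of $\mathrm{cone}(s0)$, for each $s\in A$. Apply richness to $A$ together with finitely many such subsets, and use compactness. We obtain $x\in W$ such that, for every $s\in A$,

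- $c_s\in[x]$, and
- $W_x$ is rich for the tree $(c_{s0u})_u$.

For each $s\in A$ in turn, apply Fact 9 to $(c_{s0u})_u$ over the set consisting of $B$, $x$ and all current tuples outside $\mathrm{cone}(s0)$. Replace $(c_{s0u})_u$ by the resulting tree. By $(*)$, this does not change the type of the whole tree over $B$. It also preserves the two properties above.

At the end, each $(c_{s0u})_u$ is strongly indiscernible over $Bx$. The induction hypothesis, applied to it, to $W_x$ and to $\Theta\setminus\{o\}$, gives $\theta(x,\bar c_s)$. So $\{\alpha(x,c_s)\wedge\theta(x,\bar c_s):s\in A\}$ is consistent for the modified tree. It is then consistent for the original tree, which has the same type over $B$. (End of Proof of Claim B)

By Fact 9, the set of all parameters is rich for some strongly indiscernible tree. Take $\Theta=2^{<h}$, list its antichains as $Y_1,\dots,Y_N$, and put $Z_v=\{k:v\in Y_k\}$. Claim B gives parameters $w_v$ such that $c_k$ satisfies $\{\psi(z;w_v):v\in Y_k\}$, and instances at distinct comparable nodes are inconsistent. Since $h$ is arbitrary, $\psi$ witnesses ATP by compactness, contrary to our assumption. □

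*Proof of Theorem 3(1).* By Proposition 13, no formula has the subtree property. By Lemma 11, the hypothesis of Proposition 8 holds for some $m$ and $r$. Proposition 6 now gives the result, with $\gamma=1/(m^2+r)$. □

## 4 The NTP₂ case

Here we regard an entire row as a single label, and use the combinatorics of list learning [18].

For a finite set $H$ of $p$-tuples, a *line in direction $i$* is a class of the relation "agreeing outside coordinate $i$". A finite nonempty $H$ is an *$\ell$-pseudo-cube* if all its lines, in all directions, have more than $\ell$ elements.

The following is due to Pabbaraju [12, Theorem 1], building on Hanneke, Meng, Moran and Shaeiri [11]. We recall their argument.

**Fact 14.** Let $H$ be finite, and suppose that no projection of $H$ to more than $d$ coordinates contains an $\ell$-pseudo-cube. Then $\sum_e\max(|e|-\ell,0)\le d|H|$, where $e$ runs over the lines in all directions.

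*Proof.* Identify the labels with distinct reals, so that the monomials in $y_1,\dots,y_p$ span $\mathbb R^H$. Call a variable *heavy* in a monomial if its exponent is at least $\ell$.

Let $|J|>d$. The functions on the projection $H_J$ are spanned by the monomials in $(y_i)_{i\in J}$ in which not all of these variables are heavy. Indeed, suppose $g\ne0$ is orthogonal to all of them. On each line in direction $i$, the function $g$ is orthogonal to $1,y_i,\dots,y_i^{\ell-1}$. So it vanishes on that line or has more than $\ell$ nonzero values there. Its support is then an $\ell$-pseudo-cube, a contradiction.

Applying this repeatedly to the set of heavy variables of a monomial, we find a basis of $\mathbb R^H$ consisting of monomials with at most $d$ heavy variables. Those in which $y_i$ is not heavy lie in a space of dimension $\sum_e\min(|e|,\ell)$, summed over the lines in direction $i$. So $y_i$ is heavy in at least $\sum_e\max(|e|-\ell,0)$ members of the basis. Now sum over $i$. □

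Say that $\mathcal C$ *has an $\ell$-pseudo-cube on $p$ rows* if, for some $a_1,\dots,a_p$, the set $\{(f(a_i,\cdot))_{i\le p}:f\in\mathcal C\}$ contains one.

**Lemma 15.** If $\mathcal C$ has no $\ell$-pseudo-cube on more than $d$ rows, then $L_{\mathcal C}(n)\le2(d+\ell)n$.

*Proof.* Fix a grid $G$ with $|G_0|,|G_1|\le n$ and a finite subclass of $\mathcal C$. Let $H$ be the set of its tuples of rows at $G_0$. Call a line *long* if it has more than $2\ell$ elements.

By Fact 14, the sizes of the long lines of any nonempty $H'\subset H$ sum to at most $2d|H'|$. So some member of $H'$ lies on at most $2d$ long lines of $H'$. Remove such members one at a time, starting from $H$. Attach to each line of $H$ the list of its last $2\ell$ members to be removed, or of all its members if there are fewer. Each member of $H$ is then missing from at most $2d$ of the lists attached to its lines.

The view at $(a,b)$ determines a line in direction $a$, and hence at most $2\ell$ candidates for the row at $a$. It also gives $f(a,b')$ for $b'\in G_1\setminus\{b\}$. Guess according to the first candidate that agrees with these values, and guess $0$ if there is none.

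The rows whose true value is not a candidate contribute at most $2dn$ mistakes. In any other row, a mistake at $b$ comes from a candidate that differs from the true row, within $G_1$, exactly at $b$. So each such row contributes at most $2\ell$ mistakes. □

**Proposition 16.** If $T$ is NTP₂ and $\mathcal C$ is definable in $M$, then there are $d,\ell\ge1$ such that $\mathcal C$ has no $\ell$-pseudo-cube on more than $d$ rows.

*Proof.* Consider a formula $E_x(z,z')$ that defines a symmetric and transitive relation for each $x$, and a tree $(c_u)$. Say that $E_x$ *cuts out* nonempty sets of nodes $K_1,\dots,K_p$ if
$$E_x(c_u,c_v)\iff i=j\qquad(u\in K_i,\ v\in K_j).$$
Say that $E$ is *free* for the tree if every finite nonempty list of pairwise separated sets is cut out by some $E_x$. Freeness passes to any tree based on $(c_u)$ over the parameters of $E$. We identify $k\in[N]$ with the node $\langle k\rangle$.

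**Claim C.** Let $(c_u)$ be strongly indiscernible over $B$, and let $E$ be a formula over $B$ that is free for it. Then any pairwise disjoint nonempty $Z_1,\dots,Z_\ell\subset[N]$ are cut out by some $E_x$.

We use induction on $\ell$, for all $B$, $E$ and trees at once. The case $\ell=1$ follows from freeness. For $\ell\ge2$, put $\tilde x=(x,x')$ and
$$\alpha(\tilde x,z)=E_x(z,x'),\qquad E'_{\tilde x}(z,z')=E_x(z,z')\wedge\neg E_x(z,x').$$
The relation $E'_{\tilde x}$ is symmetric and transitive. Let $\theta(\tilde x,z_1,\dots,z_N)$ say that $E'_{\tilde x}$ cuts out $Z_2,\dots,Z_\ell$, with $z_k$ in place of $c_k$.

It suffices to show that $\theta$ is $\alpha$-good. Indeed, $T$ is NATP, so Lemma 12 with $Z=Z_1$ then gives $\tilde x$ for which $E_x$ cuts out $Z_1,\dots,Z_\ell$.

Let $A=\{s_1,\dots,s_p\}$ be an antichain. We prove the following by induction on $q\le p$.

$(\dagger_q)$ For each $i>q$, let $\mathcal K_i$ be a finite nonempty list of pairwise separated subsets of $\mathrm{cone}(s_i0)$. Then there is $\tilde x$ such that

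- $\alpha(\tilde x,c_s)$ holds for all $s\in A$,
- $\theta(\tilde x,\bar c_{s_i})$ holds for $i\le q$, and
- $E'_{\tilde x}$ cuts out $\mathcal K_i$ for each $i>q$.

For $q=0$, the set $A$ and all members of all the $\mathcal K_i$ are pairwise separated. Choose $x$ such that $E_x$ cuts them out, and put $x'=c_{s_1}$.

Assume $(\dagger_{q-1})$, and fix the lists $\mathcal K_i$ for $i>q$. Let $\chi(\tilde x)$ be the conjunction of the requirements in $(\dagger_q)$ other than $\theta(\tilde x,\bar c_{s_q})$. It uses no node of $\mathrm{cone}(s_q0)$. By $(\dagger_{q-1})$, the relation $\chi(\tilde x)\wedge E'_{\tilde x}(z,z')$ is free for $(c_{s_q0u})_u$. By $(*)$, this tree is strongly indiscernible over the parameters of that relation.

The induction hypothesis on $\ell$ gives $\tilde x$ for which the relation cuts out $Z_2,\dots,Z_\ell$ in this tree. Since $Z_2\ne\emptyset$, both $\chi(\tilde x)$ and $\theta(\tilde x,\bar c_{s_q})$ hold. This proves $(\dagger_q)$. Finally, $(\dagger_p)$ is the consistency required for $\alpha$-goodness. (End of Proof of Claim C)

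Suppose the proposition fails. Let $E_x(z,z')$ say that $f_z$ and $f_{z'}$ have the same row at $x$. We show that $E$ is free for some tree.

Let $\mathbb T_0$ be a finite initial subtree, and let $\Pi_1,\dots,\Pi_d$ be all its partitions into convex sets. Take a $|\mathbb T_0|$-pseudo-cube on rows $a_1,\dots,a_p$ with $p\ge d$. We choose a member of it for each node of $\mathbb T_0$, treating parents before children. The choice at the root is arbitrary.

At any other node $u$, start from the member chosen at its parent. For each $i\le d$ such that $u$ and its parent lie in different parts of $\Pi_i$, move along the line in direction $i$ to a label not yet used in that coordinate. The line is large enough for this. Let $c_u$ define a function in $\mathcal C$ with the resulting rows.

Then $E_{a_i}$ cuts out $\Pi_i$. The hulls of pairwise separated sets, together with the remaining singletons, form one of these partitions. So compactness gives a tree for which $E$ is free, and by Fact 9 we may take it strongly indiscernible.

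Now let $d,\ell$ be arbitrary. Put $N=\ell^d$, and identify $[N]$ with the set of functions $g:[d]\to[\ell]$. By Claim C, for each $i\le d$ there is $a_i$ such that
$$E_{a_i}(c_g,c_{g'})\iff g(i)=g'(i).$$
Let $\hat\jmath$ be the constant function with value $j$, and consider the formulas $E_{a_i}(z,c_{\hat\jmath})$ for $i\le d$ and $j\le\ell$. Those with the same $i$ are pairwise inconsistent, and $c_g$ satisfies all those with $j=g(i)$. By compactness $T$ has TP₂, a contradiction. □

*Proof of Theorem 3(2).* Proposition 16 and Lemma 15 give $L_{\mathcal C}(n)=O(n)$. Apply Proposition 6. □

## 5 The counter examples

We now prove Theorem 4. Each lower bound uses a random target, as in the usual no-free-lunch argument.

*Proof of Theorem 4.* (1) If $T$ is NIP, every definable class has finite VC-dimension. Returning any member of the class that is consistent with the sample then learns it [2].

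Otherwise, some formula $\chi(x;z)$ shatters arbitrarily large finite sets in $M$. Name two distinct elements of $M$ as $0$ and $1$. Let $\chi'(x,t;z)$ be $\chi(x;z)\leftrightarrow t=0$. For $t\in\{0,1\}$, it says that the truth value of $\chi(x;z)$ is not $t$. Consider the class defined by
$$\varphi((x,t),(x',t');z)=\chi'(x,t;z)\wedge\chi'(x',t';z).$$

Take a shattered set $S$ of size $4n$ and a uniformly random $g:S\to\{0,1\}$. Choose $c_g$ such that $\chi(\cdot\,;c_g)$ agrees with $g$ on $S$. Let the target be $f_{c_g}$, and let $\mu_0=\mu_1$ be uniform on the graph of $g$.

All sampled rows and columns are identically zero, so the sample reveals only the values of $g$ at up to $2n$ points. Suppose a learning function returns $f_c$, and let $\varepsilon$ be the fraction of $S$ on which $\chi(\cdot\,;c)$ differs from $g$. Then $\mathbb E\varepsilon\ge1/4$ and $\mu(f_c\triangle f_{c_g})=\varepsilon^2$. Hence $e_n(F)\ge1/16$ for every $n\ge1$.

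This class consists of rectangles, so its VC₂-dimension is at most $1$. The sufficiency result of [7] must therefore also be read with hypotheses allowed outside the class.

(2) Keep $\chi$, $S$, $g$ and $c_g$, and use the formula $x=y\wedge\chi(x;z)$. Let $\mu_0=\mu_1$ be uniform on $S$. The sample reveals at most $2n$ values of $g$. Each of the remaining diagonal cells has measure $1/(16n^2)$ and is predicted wrongly with probability $1/2$. There are at least $2n$ of them, so $e_n(F)\ge1/(16n)$.

(3) Let $M$ be the Fraïssé limit of the finite Lie algebras over $\mathbb F_5$ of nilpotency class at most $3$, with predicates for a Lazard series (of which the lower central series is an example). By d'Elbée, Müller, Ramsey and Siniora [19], this limit exists, and its theory is $\omega$-categorical and NSOP₄. Consider
$$\varphi(x,y;z,u):\quad[x,y]=0\ \wedge\ [x,[y,z]]=u .$$
If $[x,y]=0$, then $[x,[y,z]]=[y,[x,z]]$. So, for fixed $u$, the row at $a$ depends only on $[a,z]$, and the column at $b$ depends only on $[b,z]$.

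Put $m=2n$. Let $P$ be the space of polynomials over $\mathbb F_5$ of degree at most $2$ in $s_1,\dots,s_m,t_1,\dots,t_m$, regarded as an abelian Lie algebra. Form its semidirect product with the span of the commuting operators $a_i=\partial/\partial s_i$ and $b_j=\partial/\partial t_j$. This Lie algebra is finite and of class at most $3$, so we may regard it as a subalgebra of $M$.

For a uniformly random $g:[m]^2\to\{0,1\}$, take the target with parameters
$$z=\sum_{i,j}g(i,j)s_it_j,\qquad u=1\in P .$$
Its value at $(a_i,b_j)$ is $g(i,j)$. Its whole row at $a_i$ depends only on the $i$-th row of $g$, and its whole column at $b_j$ only on the $j$-th column of $g$.

Let $\mu_0$ and $\mu_1$ be uniform on the $a_i$ and the $b_j$ respectively. After $n$ samples, at least a quarter of the entries of $g$ remain independent fair bits. Hence $e_n(F)\ge1/8$ for every predictor $F$. □

We do not know whether the rates in the two parts of Theorem 3 really differ.

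**Problem 17.** Is there a class definable in a countable NATP structure for which no predictor has error $O(1/n)$?
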